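\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\pa}{\mathrm{pa}}

\title{A Hammersley--Clifford Theorem for\\ Mixed Cumulative Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A mixed cumulative distribution network (MCDN) multiplies conditional
cumulative distribution functions (CDFs), one for each bi-directed
clique. We ask whether the construction can be reversed: if a
conditional CDF $F$ is a product of clique functions, can these
functions be chosen to be CDFs that respect the graph? We show that
this is always possible precisely when the district is a block graph in
which the children of each parent are connected. We then characterize
the graphs on which a fixed power $F^t$ of every positive such $F$ is an
MCDN. Among those with cliques of size at most $\omega$ and at most $d$
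maximal cliques per vertex, we find the exact set of exponents that
always work. It does not depend on the number of variables. It is
$t\ge d^2$ for pairwise models, and its threshold has order $\omega d^2$
for all $d\ge2$.
\end{abstract}

\section{Contribution}

A graphical model can be described by a recipe for building
distributions or by the constraints that they satisfy. For Markov random
fields, the Hammersley--Clifford theorem says that the two descriptions
agree on positive densities \cite{lauritzen}. Cumulative distribution
networks (CDNs) \cite{hf08,hf11}, and their extension to acyclic
directed mixed graphs (ADMGs) by Silva, Blundell and Teh \cite{sbt}, are
defined by a recipe: multiply one CDF per clique. The product satisfies
equations known as \emph{min-independence} \cite{huang}. In \cite{sbt}
these equations are presented as the difference between CDNs and the
complete parameterization of \cite{dr}.

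The equations, however, only say that the CDF is a product of
\emph{some} clique functions. Much of the use of a CDN rests on each
function being a CDF. This is what lets the factors vary independently,
and what expresses the variables as maxima of independent latent
vectors. Both \cite{hf08} and \cite{sbt} give this as a sufficient
condition for the product to be valid. We are not aware of work on
whether it loses any distributions, although \cite{silva} calls for a
better understanding of the constraints behind the construction.

This paper answers that question with three results.
\begin{itemize}
\item Nothing is lost if and only if the district is a block graph and
the children of every parent are connected in it (Proposition 2). No
smoothness or positivity is needed.
\item For positive CDFs, a fixed power of the CDF repairs the loss if and
only if the graph avoids three small configurations (Proposition 3). An
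integer power corresponds to the componentwise maximum of independent
observations.
\item For given bounds on the clique size and on the number of cliques
at a vertex, the exponents that work are exactly the solutions of an
explicit list of polynomial inequalities (Proposition 4).
\end{itemize}

Three lines of earlier work are close. First, Drton and Yu \cite{dy} show
that every covariance matrix with the zeros of a graph comes from latent
variables on cliques exactly when the graph is chordal. For CDFs,
chordality turns out not to be enough. Second, Shearer's extremal
distribution for the Lov\'asz local lemma \cite{shearer} is a particular
binary min-independent distribution. His bound is attained by events
built from independent variables on trees, but not on chordless cycles
of length at least four \cite{ks,he}. The failure on cycles in
Proposition 2 is thus a strictly positive version of a known phenomenon.
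Third, $F^t$ is a CDF for every $\omega$-variate CDF $F$ if and only if
$t$ is a positive integer or $t\ge\omega-1$ \cite{ressel}; see \cite{bd}
for finite lattices. This is the single-clique case of Proposition 4.

Section \ref{sec:background} sets up the two descriptions, and Section
\ref{sec:exact} determines when they agree. Powers are treated in
Section \ref{sec:powers} and computed for some graphs in Section
\ref{sec:examples}. Section \ref{sec:conclusion} lists what is left open.

\section{Mixed Networks and Min-Independence}
\label{sec:background}

A \emph{district} of an ADMG is a connected component of its bi-directed
part. In \cite{sbt} the joint distribution is a product of one
conditional distribution per district. Artificial copies of vertices are
used to make every district \emph{barren}, so that its parents lie
outside it. We therefore consider a graph $\mathcal G$ consisting of one
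barren district $D$ and its parents. Adjacency, paths and cliques always
refer to bi-directed edges. We write $\pa(A)$ for the parents of
$A\subseteq D$, $\mathcal L$ for the set of maximal cliques, and $d_v$
for the number of maximal cliques containing $v$.

The variables $X_v$, $v\in D$, are real, and may be discrete or
continuous. Each parent takes values in an arbitrary set, and $y$ denotes
a joint value of the parents. A \emph{kernel} on $S\subseteq D$ is a
family of CDFs $F(x_S\mid y)$ such that, for every $A\subseteq S$, the
marginal $F_A(x_A\mid y)$ depends on $y$ only through
$y_{\pa(A)}$.\footnote{Measurability in $y$, which is automatic for
discrete parents, is neither assumed nor asserted. Proposition 3 of
\cite{sbt} imposes the condition on the factors only for single vertices
$A=\{v\}$. Our counterexamples use no more than that, so the results
hold under either definition of the factors.} Marginals are obtained by
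setting arguments to $\infty$. We call $F$ an \emph{MCDN} if
\begin{equation}
\label{eq:mcdn}
F(x\mid y)=\prod_{L\in\mathcal L} g_L(x_L\mid y),
\qquad g_L \text{ a kernel on } L .
\end{equation}
As in \cite{hf08}, a factor may put mass at $-\infty$. Factors on
smaller cliques, including the vertex factors of \cite{sbt}, can then be
absorbed into (\ref{eq:mcdn}). This is the general family of \cite{sbt},
not its copula instance with fixed exponents. Without parents,
(\ref{eq:mcdn}) is a CDN. It says that $X$ is distributed as
$(\max_{L\ni v}Y_{L,v})_{v\in D}$ for independent random vectors $Y_L$.

Let $x^A$ be $x$ with the coordinates in $A$ replaced by $\infty$. A
kernel on $D$ is \emph{min-independent} if, for all distinct
non-adjacent $u,v$ and all $x,y$,
\begin{equation}
\label{eq:minind}
F(x\mid y)\,F(x^{uv}\mid y)=F(x^{u}\mid y)\,F(x^{v}\mid y).
\end{equation}
That is, $X_u$ and $X_v$ are independent given any upper bounds on the
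other variables.

A \emph{diamond} is a set of four vertices with exactly one non-adjacent
pair. Graphs without diamonds have the following property.
\begin{quote}
$(\ast)$ A vertex outside a maximal clique has at most one neighbor in
it. In particular, two maximal cliques share at most one vertex.
\end{quote}
Indeed, such a vertex has a non-neighbor in the clique, and two
neighbors would complete a diamond.

The next statement is the usual M\"obius inversion argument
\cite{lauritzen}. Zeros cause no difficulty because a CDF is monotone;
see \cite{kahle} for related conditions on supports.\\

\noindent{\bf Proposition 1.} {\it A kernel $F$ is min-independent if and
only if, for every $y$, it is a product of non-negative functions of
cliques. If so, and if there is no diamond, then wherever all
$F_v(x_v\mid y)>0$,}
\begin{equation}
\label{eq:bethe}
F(x\mid y)=\prod_{L\in\mathcal L}F_L(x_L\mid y)\Big/
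\prod_{v\in D}F_v(x_v\mid y)^{d_v-1}.
\end{equation}

Every MCDN is therefore min-independent. For the converse on a graph
without diamonds, the denominator of (\ref{eq:bethe}) has to be shared
among the cliques in a way that leaves each of them a kernel.

\section{Recovering the Factors}
\label{sec:exact}

Section \ref{sec:obstructions} gives two small graphs on which the
converse fails. Section \ref{sec:block} describes all the graphs on
which it holds.

\subsection{Two obstructions}
\label{sec:obstructions}

For binary variables, let $q_A$ be the probability that $X_v=0$ for all
$v\in A$. For factors $f$ and $g$, define $f_A$ and $g_A$ in the same
way. These numbers can only decrease as $A$ grows.

\paragraph{The diamond}
Take the vertices $1,2,3,4$, with $1$ and $4$ non-adjacent. Any CDN, with
factors $f$ on $\{1,2,3\}$ and $g$ on $\{2,3,4\}$, satisfies
\begin{equation}
\label{eq:diamond}
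q_{12}q_{23}q_{34}=(f_{12}g_2)(f_{23}g_{23})(f_3g_{34})
\le (f_1g_2)(f_2g_3)(f_3g_4)=q_1q_2q_3q_4 .
\end{equation}
Now let $X_1,X_4$ be independent, each equal to $0$ with probability
$1/10$. Put $a(0)=1/2$ and $a(1)=1/18$. Given $(x_1,x_4)$, let
\[
P(X_2=0)=a(x_1),\qquad P(X_3=0)=a(x_4),\qquad P(X_2=X_3=0)=1/20 .
\]
All sixteen probabilities are positive. For each fixed $(x_2,x_3)$, the
joint CDF is a function of $x_1$ times a function of $x_4$, so
(\ref{eq:minind}) holds. But the left side of (\ref{eq:diamond}) is
$1/8000$ and the right side is $1/10000$.

\paragraph{The bypass}
A \emph{bypass of length $m\ge2$} is a path
$v_0\leftrightarrow\dots\leftrightarrow v_m$ of distinct vertices, in
which $v_{i-1}$ and $v_{i+1}$ are never adjacent, together with a common
parent of $v_0$ and $v_m$ that is a parent of no interior vertex. Take
the bypass $0\leftrightarrow1\leftrightarrow2$ with a binary parent $y$.
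Any MCDN, with factors $f$ on $\{0,1\}$ and $g$ on $\{1,2\}$, satisfies
\begin{equation}
\label{eq:bypass}
q_{01}(y=0)\;q_{12}(y=1)\le q_0(y=0)\,g_1\,f_1\,q_2(y=1)
=q_0(y=0)\;q_1\;q_2(y=1),
\end{equation}
because $f_1$ and $g_1$ do not depend on $y$. Let $X_1$ be a fair bit.
If $y=0$, let $X_0$ be $X_1$ flipped with probability $1/4$, and let
$X_2$ be an independent fair bit. If $y=1$, exchange the roles of $X_0$
and $X_2$. This kernel is min-independent, but (\ref{eq:bypass}) would
require $9/64\le1/8$.

Passing from $F$ to $F^t$ raises both sides of (\ref{eq:diamond}) and
(\ref{eq:bypass}) to the power $t$. Hence no positive power of either
example is an MCDN.

\subsection{Districts that are block graphs}
\label{sec:block}

A \emph{block graph} is a graph whose 2-connected components are
complete. Equivalently, it has no diamond and no chordless cycle of
length at least four \cite{bm}. Trees and complete graphs are examples.

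If the district is a block graph, there is no bypass if and only if the
children of each parent induce a connected subgraph. In one direction,
the vertex $v_1$ of a bypass separates $v_0$ from $v_m$. In the other, a
shortest path between different components of the children is a bypass.\\

\noindent{\bf Proposition 2.} {\it The following are equivalent.
\begin{itemize}
\item[(a)] Every min-independent kernel on $\mathcal G$ is an MCDN.
\item[(b)] Every min-independent kernel on $\mathcal G$ with binary
variables, binary parents and strictly positive probabilities is an MCDN.
\item[(c)] The district is a block graph and $\mathcal G$ has no bypass.
\end{itemize}}

All propositions are proved in Appendix A. On the graphs in (c), the
equations (\ref{eq:minind}) are a complete test of whether a kernel
belongs to the model. On every other graph the model has further
constraints, and Appendix B explains why they cannot be equations in the
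binary case.

For a general ADMG, our results apply to each district after artificial
vertices have been added. The positive results then give representations
of the joint distribution. The negative results concern kernels. If the
original district is not barren, the joint distribution reveals only part
of its kernel, and we do not claim that this part has no other MCDN
representation.

\section{Powers of Min-Independent Models}
\label{sec:powers}

For integer $t$, the function $F^t$ is the CDF of the componentwise
maximum of $t$ independent draws from $F$. It is min-independent whenever
$F$ is, and it may be an MCDN even when $F$ is not.

Call a kernel \emph{positive} if $F(x\mid y)>0$ whenever all
$F_v(x_v\mid y)>0$. Any strictly positive mass or density function on a
product space gives a positive kernel. Call a real number $t>0$
\emph{admissible} for $\mathcal G$ if $F^t$ is an MCDN for every positive
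min-independent kernel $F$ on $\mathcal G$. Finally, call $\mathcal G$
\emph{thin} if it has no diamond and no bypass of length two or three.
All triangle-free graphs without parents are thin.\\

\noindent{\bf Proposition 3.} {\it $\mathcal G$ has an admissible
exponent if and only if it is thin.}\\

So powers remove the obstructions caused by chordless cycles and by
bypasses of length at least four, and no others. Positivity cannot be
dropped here, even on the four-cycle, as we show after the proof.

To find the exponents, fix integers $\omega\ge2$ and $d\ge1$, and let
\begin{equation}
\label{eq:phi}
c=t(1-1/d),\qquad \Phi(s)=(1+s)^te^{-cs},\qquad \varphi_j=\Phi^{(j)}(0).
\end{equation}
The $\varphi_j$ are the monic Charlier polynomials with parameter $c$,
evaluated at $t$. The extremal graph will be the Hamming graph
$H(d,\omega)$. Its vertex set is $\{1,\dots,\omega\}^d$, and two vertices
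are adjacent when they differ in exactly one coordinate.\\

\noindent{\bf Proposition 4.} {\it For $t>0$, the following are
equivalent.
\begin{itemize}
\item[(a)] $t$ is admissible for every thin $\mathcal G$ whose cliques
have at most $\omega$ vertices and in which all $d_v\le d$.
\item[(b)] $t$ is admissible for $H(d,\omega)$ without parents.
\item[(c)] $\varphi_j\ge0$ for $j=1,\dots,\omega$.
\end{itemize}
These conditions hold if $t\ge4(\omega-1)d^2$, and fail if
$t<(\omega-1)d(d-1)$.}\\

For non-integer $t$ it is not even clear beforehand that $F^t$ is a CDF.
The general bound \cite{ressel} guarantees this only for $t\ge|D|-1$. For
positive min-independent kernels on thin graphs, Proposition 4 gives a
bound that depends only on local features of the graph.

\section{Examples}
\label{sec:examples}

Writing $\tau=t/d$, we have
\[
\varphi_1=\tau,\qquad \varphi_2=\tau(\tau-d),\qquad
\varphi_3=\tau(\tau^2-3d\tau+2d).
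\]
For $d=1$ we have $\varphi_j=t(t-1)\cdots(t-j+1)$. Table \ref{tab:exact}
lists the resulting sets.

\begin{table}[h]
\centering
\caption{\label{tab:exact}Exact sets of admissible exponents, for graphs
without parents. The first row is the known case \cite{ressel}.}
\begin{tabular}{l|l}
\textbf{Graph} & \textbf{Admissible $t$}\\ \hline
Complete graph on $\omega$ vertices & positive integers, and $t\ge\omega-1$\\
Four-cycle $H(2,2)$ & $t\ge4$\\
Hypercube $H(d,2)$ & $t\ge d^2$\\
$3\times3$ rook's graph $H(2,3)$ & $t\ge6+2\sqrt5$\\
$H(d,3)$, $d\ge2$ & $t\ge\frac d2\big(3d+\sqrt{9d^2-8d}\big)$\\
Any graph containing a diamond & none
\end{tabular}
\end{table}

Thus the maximum of four draws from a positive min-independent
distribution on the four-cycle is always a CDN, while the maximum of
three need not be. On the rook's graph the corresponding numbers are
eleven and ten. On a square grid of any size, sixteen draws suffice.

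\section{Conclusion}
\label{sec:conclusion}

Asking that a CDF factorize and asking that it be a product of CDFs are
different requirements. They coincide exactly on block graphs without
bypasses. For positive kernels, they coincide up to a fixed power exactly
on thin graphs, and clique size and local degree control that power.

Two problems remain. We have found the admissible exponents for Hamming
graphs and for the classes defined by $\omega$ and $d$, but not for each
individual thin graph. Also, outside Proposition 2 we have exhibited some
inequalities satisfied by MCDNs, such as (\ref{eq:diamond}) and
(\ref{eq:bypass}), but no complete list.

\subsubsection*{APPENDIX A -- PROOFS}

\noindent{\bf Proposition 1.} {\it Min-independence is equivalent to
factorization over cliques for each $y$. Without diamonds it implies
(\ref{eq:bethe}).}\\

\noindent{\it Proof:} No clique contains two non-adjacent vertices, so
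each clique function satisfies (\ref{eq:minind}), and so does their
product. Conversely, fix $y$. For a non-empty clique $S$, put
\[
f_S(x_S)=\prod_{A\subseteq S}F_A(x_A)^{(-1)^{|S\setminus A|}}
\]
if $F_S(x_S)>0$, and $f_S(x_S)=0$ otherwise. Let $H=\prod_Sf_S$. We show
that $H(x)=F(x)$ by induction on the size of $I=\{v:x_v<\infty\}$.

Suppose $I$ is a clique. If $F(x)=0$, then $f_I(x_I)=0$. Otherwise
$f_S(x_S)=1$ for $S\not\subseteq I$, and M\"obius inversion gives
$H(x)=F(x)$.

Suppose $I$ contains non-adjacent $u,v$. By induction $H=F$ at $x^u$,
$x^v$ and $x^{uv}$. If $F(x^{uv})>0$, then (\ref{eq:minind}) gives
$H(x)=F(x)$. Otherwise $H(x^{uv})=0$, so some $F_S$ vanishes at $x^{uv}$.
It then vanishes at $x$, and $H(x)=0=F(x)$.

Both sides of (\ref{eq:bethe}) vanish if some $F_L$ does. Otherwise
$F_L=\prod_{S\subseteq L}f_S$ for every $L$. By $(\ast)$, a clique with at
least two vertices lies in exactly one $L$, while $\{v\}$ lies in $d_v$
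of them. This gives (\ref{eq:bethe}). $\Box$\\

The remaining proofs use two tools. The first reduces the positive
results to finite state spaces. Restrict a kernel to
$(T\cup\{\infty\})^D$, with $T\subset\mathbb R$ finite, and restrict each
parent to finitely many values. The result is the kernel of $X$ rounded
up to the grid. We call it a \emph{finite restriction}. It inherits
min-independence and positivity.\\

\noindent{\bf Lemma 1.} {\it If the $t$-th power of every finite
restriction of $F$ is an MCDN, then so is $F^t$.}\\

\noindent{\it Proof:} Choose factors for each finite restriction and
extend them by zero. The restrictions are directed by inclusion. By
Tychonoff's theorem, the factors converge pointwise along a subnet to
$[0,1]$-valued functions $g_L$. These have product $F^t$, equal $1$ at
$(\infty,\dots,\infty)$, have non-negative mixed differences of all
orders, and have marginals that depend only on the appropriate parents.
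This is because each instance of these properties is a closed condition
on finitely many values.

Replace $g_L$ by its limit from the right in the finite coordinates. The
listed properties are preserved, since $F$ is right-continuous. Thus
$g_L$ is the CDF of a vector in $[-\infty,\infty]^L$. The other factors
are at most $1$, so $g_L\ge F_L^t$ and there is no mass at $+\infty$.
$\Box$\\

In the finite case we number the states $1,\dots,n$, with $n$ in the role
of $\infty$. Let $\Delta_A$ be the product of the forward differences in
the coordinates of $A$. A non-negative function equal to $1$ at the top
point is a CDF if and only if all its differences $\Delta_A$ are
non-negative. For each $y$ we discard the states with $F_v(i\mid y)=0$,
and set every factor involving $v$ to zero there. The discarded set
depends only on $y_{\pa(v)}$, so this does not affect the kernel property.

The second tool is the algebra $\mathcal A=\mathbb R[z_v:v\in D]/(z_v^2:v\in D)$.
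Its elements are multi-affine polynomials, with monomials
$z^A=\prod_{v\in A}z_v$. Write $P\succeq0$ if all coefficients of $P$ are
non-negative. This property is closed under sums and products. The
\emph{jet} of a smooth function $H$ at a point is
$\sum_A(\partial_AH)z^A$. By the Leibniz and chain rules, taking jets
commutes with products, exponentials and real powers of positive
functions.

For multi-affine $K$ with $K(0)=0$, and $\varepsilon>0$, define
\[
Q^\varepsilon_K(b)=\exp K\big(\varepsilon(b-\mathbf 1)\big),
\qquad b\in\{0,1\}^D .
\]
For fixed $\varepsilon$, every positive function on $\{0,1\}^D$ equal to
$1$ at $\mathbf1$ has this form for a unique $K$. Products of functions
correspond to sums of polynomials. If $Q_K^\varepsilon$ is a CDF, the
coefficient of $z_v$ in $K$ is $-\varepsilon^{-1}\log q_v\ge0$.\\

\noindent{\bf Lemma 2.} {\it (i) If all coefficients of $e^K\in\mathcal A$
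are strictly positive, then for small $\varepsilon$ the function
$Q^\varepsilon_K$ is a CDF with strictly positive probabilities. (ii) If
the $Q^{\varepsilon_j}_{K_j}$ are CDFs, $\varepsilon_j\to0$ and
$K_j\to K$, then $e^K\succeq0$.}\\

\noindent{\it Proof:} Each value of
$\varepsilon^{-|A|}\Delta_AQ^\varepsilon_K$ is the average of
$\partial_A\exp K$ over a face of $[-\varepsilon,0]^D$. As
$\varepsilon\to0$ it tends to the coefficient of $z^A$ in $e^K$, uniformly
for bounded $K$. $\Box$\\

We also note that counterexamples may be built on a subset of $D$, using
at most one parent. Extend the example by independent fair bits, and let
it ignore the other parents. A representation (\ref{eq:mcdn}) of any
power of the extension gives one on the induced subgraph, by
marginalizing the added variables and fixing the other parents.\\

\noindent{\bf Proposition 2.} {\it The following are equivalent: (a) every
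min-independent kernel is an MCDN; (b) every binary one with strictly
positive probabilities is; (c) the district is a block graph and there is
no bypass.}\\

\noindent{\it Proof:} Clearly (a) implies (b).

\smallskip\noindent\emph{(c) implies (a).} By Lemma 1 we may assume finite
state spaces. We use induction on $|D|$. If $D$ is a clique there is
nothing to prove. Otherwise it has a cut vertex $u$, and $D\setminus\{u\}$
splits into non-empty sets $U,V$ with no edges between them. The children
of each parent are connected, so
\begin{equation}
\label{eq:parents}
\pa(U)\cap\pa(V)\subseteq\pa(u).
\end{equation}
Put
\[
\mu_a(i\mid y)=P(X_U=a\mid X_u\le i,\,y),\qquad
\nu_b(i\mid y)=P(X_V=b,\,X_u\le i\mid y).
\]
By Proposition 1, $X_U$ and $X_V$ are independent given $X_u\le i$. Hence
$\mu_a\nu_b=P(X_U=a,X_V=b,X_u\le i\mid y)$, which is non-decreasing in
$i$. Define
\[
r(i\mid y)=\min_{a,y'}\frac{\mu_a(i+1\mid y')}{\mu_a(i\mid y')},
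\qquad \alpha(i\mid y)=\prod_{j=i}^{n-1}r(j\mid y),
\]
where the minimum is over $a$ and $y'$ with $y'_{\pa(u)}=y_{\pa(u)}$ and
$\mu_a(i\mid y')>0$. Both functions are strictly positive and depend on
$y$ only through $y_{\pa(u)}$. By construction $\alpha\mu_a$ is
non-decreasing in $i$ for each $a$. So $F'=\alpha F_{U\cup u}/F_u$ is a
CDF.

Now fix $i$ and $y$, and let $(a,y')$ attain the minimum. The function
$\mu_a$ depends only on the parents of $U\cup\{u\}$. By
(\ref{eq:parents}) we can therefore take $y'=y$ on $\pa(V\cup\{u\})$.
Monotonicity of $\mu_a\nu_b$ at $y'$ gives
\[
\nu_b(i\mid y)\le r(i\mid y)\,\nu_b(i+1\mid y)\qquad\text{for all }b.
\]
So $\nu_b/\alpha$ is non-decreasing, and $F''=F_{V\cup u}/\alpha$ is a CDF.

We have $F=F'F''$. Each of $F',F''$ is a marginal of $F$ times a function
of $(x_u,y_{\pa(u)})$ that equals $1$ at the top state. Each is therefore
a min-independent kernel. The subgraphs on $U\cup\{u\}$ and $V\cup\{u\}$
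are connected and satisfy (c), so induction applies.

\smallskip\noindent\emph{(b) implies (c).} Section \ref{sec:obstructions}
excludes diamonds. For cycles and bypasses we use
\[
K=\sum_vz_v-\sum_{e=uv}\lambda_ez_uz_v .
\]
The coefficient of $z^A$ in $e^K$ is the sum of $\prod_{e\in M}(-\lambda_e)$
over matchings $M$ inside $A$. It is a product over the components of
$A$. The recursion on an end vertex gives the following values.
\begin{itemize}
\item A path on $j$ vertices with all weights $1/4$ has value $(j+1)2^{-j}$.
\item If its first weight is changed to $1/2$, it has value $2^{1-j}$.
\end{itemize}
Splitting on one edge, a cycle on $j$ vertices with all weights $1/4$ has
value $(j+1)2^{-j}-(j-1)2^{-j}=2^{1-j}$. All these values are strictly
positive, and remain so under small changes of the weights.

Suppose $Q^\varepsilon_K$ is a CDN on a path, or on a chordless cycle of
length at least four, for all small $\varepsilon$. The factor of $e=uv$
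has polynomial $\tau_{e,u}z_u+\tau_{e,v}z_v-\lambda_ez_uz_v$, where
\begin{equation}
\label{eq:budget}
\tau_{e,v}\ge0,\qquad\sum_{e\ni v}\tau_{e,v}=1 .
\end{equation}
Pass to a subsequence along which these numbers converge as
$\varepsilon\to0$. The limits satisfy (\ref{eq:budget}) and, by Lemma
2(ii),
\begin{equation}
\label{eq:edge}
\tau_{e,u}\tau_{e,v}\ge\lambda_e .
\end{equation}

On a chordless cycle of length $j\ge4$, give all edges a weight $\lambda$
slightly above $1/4$. By Lemma 2(i), $Q^\varepsilon_K$ is a
min-independent CDF with strictly positive probabilities for small
$\varepsilon$. If (b) holds, multiplying (\ref{eq:edge}) over the edges
and using (\ref{eq:budget}) gives $\lambda^j\le4^{-j}$, a contradiction.
So the district is a block graph.

Suppose there is a bypass, with edges $e_i=v_{i-1}v_i$. Its path has no
chord, since a shortest chord would close a chordless cycle of length at
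least four. Take $\lambda$ slightly above $1/2$. Give $e_2,\dots,e_{m-1}$
weight $1/4$. Give $(e_1,e_m)$ weights $(\lambda,0)$ when the parent is
$0$, and $(0,\lambda)$ when it is $1$. The marginal of the interior
vertices does not depend on the parent. So for small $\varepsilon$ we
obtain a min-independent kernel with strictly positive probabilities.

Under (b), we get (\ref{eq:budget}) and (\ref{eq:edge}) for both values of
the parent, with the same $\tau_{e,v}$ at interior vertices. The value
$0$ gives $\tau_{e_1,v_1}>1/2$. If $\tau_{e_i,v_i}>1/2$ and $i<m-1$, then
$\tau_{e_{i+1},v_i}<1/2$, and so $\tau_{e_{i+1},v_{i+1}}>1/2$. Hence
$\tau_{e_{m-1},v_{m-1}}>1/2$. The value $1$ gives
$\tau_{e_m,v_{m-1}}>1/2$, contradicting (\ref{eq:budget}). $\Box$\\

We prove Proposition 4 before Proposition 3. On a thin graph, the next
lemma extracts from each vertex a univariate CDF $\gamma_v$ that is
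enough to make any one of its cliques a CDF. The lemma after it shows
that, once a power is taken, a $1/d$ share is enough.\\

\noindent{\bf Lemma 3.} {\it Let $F$ be a positive min-independent kernel
on a thin graph, with finite state spaces. Then
$F=\prod_Lf_L\prod_v\gamma_v$ with strictly positive functions such that:
\begin{itemize}
\item[(i)] $f_L$ is $F_L$ times a product over $v\in L$ of functions of
$(x_v,y_{\pa(v)})$ equal to $1$ at the top state;
\item[(ii)] $f_L$ is non-decreasing in each coordinate;
\item[(iii)] $G_L=f_L\prod_{v\in L}\gamma_v$ is a CDF for each $y$;
\item[(iv)] $\gamma_v$ is a kernel on $\{v\}$.
\end{itemize}}

\noindent{\it Proof:} For $v\in L$, put $R_{L,v}=F_L/F_v$ and
\[
r_{L,v}(i\mid y)=\min_{x_{L\setminus v},\,y'}
\frac{R_{L,v}(x_{L\setminus v},i+1\mid y')}{R_{L,v}(x_{L\setminus v},i\mid y')},
\qquad\beta_{L,v}(i\mid y)=\prod_{j=i}^{n-1}r_{L,v}(j\mid y).
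\]
The minimum is over $y'$ with $y'_{\pa(v)}=y_{\pa(v)}$, and over states
not discarded under $y'$. Define
\[
f_L=F_L\prod_{v\in L}\frac{\beta_{L,v}}{F_v},\qquad
\gamma_v=\frac{F_v}{\prod_{L\ni v}\beta_{L,v}} .
\]
The product is $F$ by (\ref{eq:bethe}), and (i) and (ii) hold by
construction. At a minimizing pair $(x_{L\setminus v},y')$, the function
$f_L$ takes the same value at $x_v=i$ and at $x_v=i+1$. We call that pair
a \emph{witness} for $(L,v,i,y)$.

For (iii), fix $L$, $y$, $x_L$ and $A\subseteq L$ with $x_v<n$ for
$v\in A$. We must show that $\Delta_AG_L(x_L\mid y)\ge0$. By $(\ast)$,
each maximal clique $N\ne L$ that meets $A$ meets $L$ in a single vertex
$v_N$. Choose a witness $(x_{N\setminus v_N},y^N)$ for
$(N,v_N,x_{v_N},y)$, and put $W_N=\pa(N)\setminus\pa(v_N)$. Three facts
show that all these witnesses can be used at once.
\begin{enumerate}
\item The sets $N\setminus\{v_N\}$ are pairwise disjoint. A common vertex
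for $N\ne N'$ would have two neighbors in $L$ if $v_N\ne v_{N'}$, and
would give $|N\cap N'|\ge2$ otherwise.
\item $W_N$ is disjoint from $\pa(L)$. A parent in $W_N$ has a child
$p\in N\setminus\{v_N\}$. If it also had a child $u\in L$, then by
$(\ast)$ the path $p\leftrightarrow v_N\leftrightarrow u$ would be a
bypass.
\item The sets $W_N$ are pairwise disjoint. A parent in $W_N\cap W_{N'}$
has children $p\in N\setminus\{v_N\}$ and $p'\in N'\setminus\{v_{N'}\}$,
distinct by the first fact. By $(\ast)$, the path
$p\leftrightarrow v_N\leftrightarrow p'$ (if $v_N=v_{N'}$) or
$p\leftrightarrow v_N\leftrightarrow v_{N'}\leftrightarrow p'$ (otherwise)
would be a bypass.
\end{enumerate}
Let $y'$ equal $y^N$ on each $W_N$ and $y$ elsewhere. Then $y'=y$ on
$\pa(L)$ and $y'=y^N$ on $\pa(N)$. Set the variables in each
$N\setminus\{v_N\}$ to their witness values, and the other variables
outside $L$ to $n$. On the cube $\{x_L+\mathbf1_C:C\subseteq A\}$, every
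$f_N$ with $N\ne L$ is now constant. So on this cube $F(\cdot\mid y')$ is
a positive constant times $G_L(\cdot\mid y)$. Since $\Delta_AF\ge0$, this
proves (iii).

For (iv), take any $L\ni v$ and a witness for $(L,v,i,y)$. There $f_L$ is
constant from $i$ to $i+1$, while $G_L$ is non-decreasing. So
$\gamma_v(i\mid y)\le\gamma_v(i+1\mid y)$. Also $\gamma_v(n\mid y)=1$, and
$\gamma_v$ depends on $y$ only through $y_{\pa(v)}$. $\Box$\\

\noindent{\bf Lemma 4.} {\it Let $G$ be a strictly positive CDF on a
finite grid in at most $\omega$ variables. Let the $\gamma_v$ be strictly
positive univariate CDFs such that $G/\gamma_v$ is non-decreasing in
$x_v$. If $\varphi_1,\dots,\varphi_\omega\ge0$, then
$H=G^t\prod_v\gamma_v^{-c}$ is a CDF.}\\

\noindent{\it Proof:} Fix a unit cube of the grid, in directions $A$.
Extend $G$ multi-affinely and each $\gamma_v$ linearly to the solid cube,
and extend $H$ by its formula. Every $\partial_CG$ with $C\subseteq A$ is
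an average of differences $\Delta_CG$, so it is non-negative.

Along a segment in direction $v$, let $G$ go from $G_0$ to $G_1$ and
$\gamma_v$ from $\gamma_0$ to $\gamma_1$. The derivative of $G/\gamma_v$
has the sign of $G_1\gamma_0-G_0\gamma_1$. This is non-negative on the
edges of the cube, and hence on all such segments by averaging. Thus
$\partial_vG/G\ge\gamma_v'/\gamma_v\ge0$.

At any point of the cube, put $\sigma=\sum_{v\in A}(\gamma_v'/\gamma_v)z_v$.
We have shown that the jet of $G$, divided by the value of $G$, is
$1+\sigma+h$, where $\sigma,h\succeq0$ have no constant term. The jet of
$H$, divided by the value of $H$, is therefore
\[
(1+\sigma+h)^te^{-c\sigma}=\Phi(\sigma+h)\,e^{ch}
=e^{ch}\sum_{j=0}^{\omega}\frac{\varphi_j}{j!}(\sigma+h)^j\succeq0 .
\]
The sum stops at $\omega$ because $|A|\le\omega$. So $\partial_AH\ge0$
throughout the cube, and integration gives $\Delta_AH\ge0$. Finally, $H$
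is positive and equals $1$ at the top point. $\Box$\\

\noindent{\bf Proposition 4.} {\it The following are equivalent: (a) $t$ is
admissible for all thin graphs with bounds $\omega$ and $d$; (b) $t$ is
admissible for $H(d,\omega)$; (c) $\varphi_1,\dots,\varphi_\omega\ge0$.
They hold if $t\ge4(\omega-1)d^2$ and fail if $t<(\omega-1)d(d-1)$.}\\

\noindent{\it Proof:} \emph{(c) implies (a).} By Lemma 1, assume finite
state spaces. With the functions of Lemma 3,
\[
F^t=\prod_{L\in\mathcal L}\Big(G_L^t\prod_{v\in L}\gamma_v^{-c}\Big)
\prod_{v\in D}\gamma_v^{\,t(1-d_v/d)} .
\]
Each bracket is a CDF by Lemma 4, and a kernel by Lemma 3(i) and (iv).
The remaining factors are univariate kernels, since $d_v\le d$.

\smallskip\noindent\emph{(a) implies (b).} The maximal cliques of
$H(d,\omega)$ are the axis-parallel lines. Each has $\omega$ vertices,
each vertex lies on $d$ of them, and there is no diamond.

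\smallskip\noindent\emph{(b) implies (c).} We give each variable a label as
well as a bit. Every line will demand a large share from its vertices at
some labels. The labels are arranged so that intersecting lines never
have their demands tested at the same point, which keeps the joint
distribution valid.

\emph{Step 1: labels.} Let $\Gamma$ be the vector space over
$\mathbb F_2$ with one basis vector $e_{L,v}$ for each line $L$ and each
$v\in L$. Given labels $\ell\in\Gamma^D$, call $L$ \emph{aligned} if
$\ell_v+e_{L,v}$ is the same for all $v\in L$. Let $n_v$ be the number of
lines through $v$ that are not aligned, and let $T=\{v:n_v=0\}$.

We claim that $T$ induces a disjoint union of cliques. If not, two
non-adjacent vertices of $T$ have a common neighbor. They are then
opposite corners of a four-cycle whose edges lie on four different lines,
all aligned. For each of these edges $uv\subseteq L$ we have
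$\ell_u+\ell_v=e_{L,u}+e_{L,v}$. Summing around the cycle, eight distinct
basis vectors add to zero, which is impossible.

\emph{Step 2: a binary CDF for each labeling.} Write
$\sigma_S=\sum_{v\in S}z_v$, and let
$J_L=\log(1+\sigma_L)-\sigma_L\in\mathcal A$. All terms of $J_L$ have
degree at least two. For $\eta,M>0$, put
\[
K^0=(1+\eta)\sigma_D+\sum_LJ_L,\qquad
K_\ell=K^0+M\sum_{L\text{ not aligned}}\sigma_L .
\]
Then $e^{K_\ell}=e^{K^0}\prod_v(1+Mn_vz_v)$. Its coefficient of $z^A$ is a
polynomial in $M$ of degree at most $|A\setminus T|$. The coefficient of
$M^{|A\setminus T|}$ is $\prod_{v\in A\setminus T}n_v$ times the
coefficient of $z^{A\cap T}$ in $e^{K^0}$.

By Step 1, setting $z_v=0$ outside $T$ turns $e^{K^0}$ into
$\prod_C(1+\sigma_C)e^{\eta\sigma_C}$, where $C$ runs over the components
of $T$. Every monomial in the variables of $T$ has a strictly positive
coefficient in this product. So, given $\eta$, we can fix $M$ such that
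all coefficients of all the finitely many $e^{K_\ell}$ are strictly
positive. By Lemma 2(i), for small $\varepsilon$ every
$Q^\varepsilon_{K_\ell}$ is a CDF with strictly positive probabilities.

\emph{Step 3: one joint CDF.} Order $\Gamma$ arbitrarily, and let $k(a)$ be
the number of elements above $a$. Let $X_v$ have states
$(\ell_v,b_v)\in\Gamma\times\{0,1\}$, ordered lexicographically. Define
\[
F(\ell,b)=\theta^{\sum_vk(\ell_v)}\,Q^\varepsilon_{K_\ell}(b).
\]
This equals $1$ at the top point. Compute the mass at $(\ell,b)$ by
inclusion--exclusion. The terms that lower only bits from $1$ to $0$ add
up to $\theta^{\sum k(\ell_v)}$ times the mass of $Q^\varepsilon_{K_\ell}$
at $b$. Every other non-zero term lowers a label, and so carries at least
one more factor $\theta$. For small $\theta>0$, therefore, $F$ is a CDF
with strictly positive probabilities.

Moreover $F=\prod_vf_v\prod_Lf_L$, where
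$f_v=\theta^{k(\ell_v)}e^{(1+\eta)\varepsilon(b_v-1)}$, and $f_L$ is
$Q^\varepsilon_{J_L}(b_L)$ if $L$ is aligned and
$Q^\varepsilon_{J_L+M\sigma_L}(b_L)$ otherwise. So $F$ is min-independent.

\emph{Step 4: the shares.} By (b), $F^t=\prod_Lg_L$ for CDFs $g_L$, which
must be strictly positive. Fix the variables outside $L$. Every other
line meets $L$ at most once, so
\[
g_L=f_L^t\prod_{v\in L}u_{L,v}(\ell_v,b_v)
\]
for positive functions $u_{L,v}$. Multiplying over $L$ shows that
$\prod_{L\ni v}u_{L,v}$ is proportional to $f_v^t$. Hence the numbers
$\tau_{L,v}(a)=\varepsilon^{-1}\log\big(u_{L,v}(a,1)/u_{L,v}(a,0)\big)$
satisfy
\begin{equation}
\label{eq:shares}
\sum_{L\ni v}\tau_{L,v}(a)=t(1+\eta)\qquad\text{for all }v\in D,\ a\in\Gamma .
\end{equation}
If $\ell_L$ aligns $L$, then
$b_L\mapsto g_L(\ell_L,b_L)/g_L(\ell_L,\mathbf1)$ is a binary CDF. It
equals $Q^\varepsilon_K$ for
\[
K=tJ_L+\sum_{v\in L}\tau_{L,v}(\ell_v)z_v .
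\]
Each label of $v$ occurs in exactly one aligned labeling of $L$. This has
two consequences. All $\tau_{L,v}(a)$ are non-negative, and so bounded by
(\ref{eq:shares}). Also, averaging (\ref{eq:shares}) shows that for some
line and some aligned labeling, the mean of the $\omega$ numbers
$\tau_{L,v}(\ell_v)$ is at most $t(1+\eta)/d$.

Identify that line with $\{1,\dots,\omega\}$ and put
$\sigma=z_1+\dots+z_\omega$. Let $\varepsilon\to0$ along a subsequence and
apply Lemma 2(ii). Then let $\eta\to0$ along a subsequence. Writing
$c_v=t-\tau_v$ for the limits, we get a vector $\mathbf c$ with mean
$\bar c\ge c$ such that
\[
Z_{\mathbf c}:=(1+\sigma)^t\prod_{v=1}^\omega(1-c_vz_v)\succeq0 .
\]

\emph{Step 5: equal shares.} Let $\mathbf c'$ be $\mathbf c$ with $c_u$ and
$c_v$ exchanged, and let $\mathbf c''=(\mathbf c+\mathbf c')/2$. Then
$Z_{\mathbf c'}\succeq0$ by symmetry, and
\[
Z_{\mathbf c''}=\tfrac12\big(Z_{\mathbf c}+Z_{\mathbf c'}\big)
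+\tfrac14(c_u-c_v)^2z_uz_vZ_{\mathbf c}\succeq0 .
\]
The vectors with mean $\bar c$ and $Z_{\mathbf c}\succeq0$ form a
non-empty closed set. By the last display, its element of least Euclidean
norm is constant. Thus $(1+\sigma)^te^{-\bar c\sigma}\succeq0$.
Multiplying by $e^{(\bar c-c)\sigma}\succeq0$ gives $\Phi(\sigma)\succeq0$.
The coefficient of $z^A$ in $\Phi(\sigma)$ is $\varphi_{|A|}$, so (c) holds.

\smallskip\noindent\emph{The explicit bounds.} Put $\tau=t/d=t-c$ and
$N=\omega-1$. Differentiating $(1+s)\Phi'=(\tau-cs)\Phi$ gives
\begin{equation}
\label{eq:recurrence}
\varphi_0=1,\qquad\varphi_1=\tau,\qquad
\varphi_{j+1}=(\tau-j)\varphi_j-cj\,\varphi_{j-1}.
\end{equation}
Suppose $t\ge4Nd^2$. Then $\tau\ge N$ and $\tau^2\ge4Nt$, so
$(\tau-N)^2=(\tau+N)^2-4N\tau\ge4Nc$. With $R=\sqrt{Nc}$, we thus have
$\tau-j\ge2R$ for $j\le N$. In particular $\varphi_1\ge R\varphi_0$. If
$\varphi_j\ge R\varphi_{j-1}$ with $\varphi_{j-1}\ge0$ and $1\le j\le N$,
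then
\[
\varphi_{j+1}\ge2R\varphi_j-R^2\varphi_{j-1}\ge R\varphi_j .
\]
By induction (c) holds.

Conversely, assume (c). The lower bound is vacuous for $d=1$, so let
$d\ge2$, which makes $c>0$. None of $\varphi_0,\dots,\varphi_N$ is zero,
since by (\ref{eq:recurrence}) the term after the first zero would be
negative. The recurrence also gives $\varphi_N\le\tau\varphi_{N-1}$, and so
\[
0\le\varphi_{N+1}\le\tau\varphi_N-cN\varphi_{N-1}\le(\tau^2-cN)\varphi_{N-1}.
\]
Hence $\tau^2\ge cN$, which is $t\ge Nd(d-1)$. $\Box$\\

\noindent{\bf Proposition 3.} {\it $\mathcal G$ has an admissible exponent
if and only if it is thin.}\\

\noindent{\it Proof:} Thin graphs have one by Proposition 4. Graphs with a
diamond or a bypass of length two have none, by Section
\ref{sec:obstructions}. It remains to consider a bypass
$0\leftrightarrow1\leftrightarrow2\leftrightarrow3$. Its vertices induce a
path or a four-cycle.

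Fix $t>0$ and let $0<\varepsilon<1$. Let $X_0,X_3$ be independent fair
bits. Given these and the binary parent $y$, let
\[
P(X_1=0)=a,\qquad P(X_2=0)=a',\qquad P(X_1=X_2=0)=(1-\varepsilon/2)\,aa' .
\]
For $y=0$, take $a'=1/2$, and take $a=1/(1+\varepsilon)$ if $X_0=0$ and
$a=\varepsilon/(1+\varepsilon)$ if $X_0=1$. For $y=1$, take $a=1/2$ and let
$a'$ depend on $X_3$ in the same way.

In all cases $(1-a)(1-a')\ge\varepsilon aa'$, so all probabilities are
positive. The distribution of $(X_1,X_2)$ does not depend on $y$. The
joint CDF is a product of functions of the three edges of the path. So we
have a positive min-independent kernel $F$.

Suppose $F^t$ is an MCDN, with factor $g$ on the edge $\{1,2\}$. The other
factors are monotone, so at $y=0$ we get
$g_1\ge(q_{01}/q_0)^t=(1+\varepsilon)^{-t}$. Likewise $y=1$ gives
$g_2\ge(1+\varepsilon)^{-t}$. Neither $g_1$ nor $g_2$ depends on $y$. No
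other factor contains both $1$ and $2$, so
$g_{12}=(1-\varepsilon/2)^tg_1g_2$. The requirement
$1-g_1-g_2+g_{12}\ge0$ now gives
\[
1-(1-\varepsilon/2)^t\le(1/g_1-1)(1/g_2-1)\le\big((1+\varepsilon)^t-1\big)^2 .
\]
The left side is asymptotic to $t\varepsilon/2$ and the right side to
$t^2\varepsilon^2$. This fails for small $\varepsilon$, so $t$ is not
admissible. $\Box$\\

A variant shows that positivity is needed. In the example above, let $P$
be the distribution of $(X_1,X_2)$. Let $P_0$ be its distribution given
$y=0,X_0=0$, and $P_1$ its distribution given $y=1,X_3=0$. On the
four-cycle without parents, let $\{X_0=0\}$ and $\{X_3=0\}$ be disjoint
events of probability $1/16$. Let $(X_1,X_2)$ have distribution $P_0$ on
the first event, $P_1$ on the second, and $P$ overall. This is possible
because every probability of $P$ is at least $1/8$. The resulting CDF
factorizes over the four edges, with a zero in the function on $\{0,3\}$.
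The bounds on $g_1,g_2$ and the formula for $g_{12}$ are unchanged. So no
single exponent works for all these distributions.

\subsubsection*{APPENDIX B -- BINARY CASE: EQUATIONS AND INEQUALITIES}

Consider binary variables without parents, in the M\"obius parameters
$q_A$ of \cite{dr}, and assume that all $q_v>0$. By Propositions 1 and 2,
a distribution is a CDN on a block graph if and only if
\[
q_A=\prod_{L\in\mathcal L}q_{A\cap L}\Big/\prod_{v\in A}q_v^{\,d_v-1}
\qquad\text{for all }A\subseteq D .
\]
On $1\leftrightarrow2\leftrightarrow3$, these equations are
$q_{13}=q_1q_3$ and $q_{123}=q_{12}q_{23}/q_2$. They are the constraints
behind Equation (4) of \cite{sbt}, where the shared vertices have to be
divided out if the terms are read as marginal probabilities.

On any other graph, no polynomial equations describe the model. By
Proposition 1, the min-independent distributions with strictly positive
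probabilities have CDFs $Q^1_K$, where $K$ has one coefficient for each
non-empty clique. These coefficients range over an open set, and it has
two non-empty open subsets of interest.

The first consists of CDNs. Take $K$ close to $\sum_vz_v$. Split each
linear term equally among the maximal cliques containing its vertex, and
assign every other term to one maximal clique containing it. Each factor
is then close to the CDF of independent non-degenerate bits, and so is a
CDF.

The second contains no CDN. The binary CDNs form a compact set, being a
continuous image of a product of simplices. The counterexample supplied by
Proposition 2 therefore has a neighborhood outside that set.

A polynomial in the $q_A$ is an analytic function of the coefficients of
$K$. If it vanishes on all CDNs, it vanishes on the first open set, hence
identically, and hence on the second. So the constraints that
min-independence misses are inequalities, of which (\ref{eq:diamond}) is
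one.

\end{document}
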